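# A Counting Proof of Unique Solvability for an Implicit Sliding Mode Control Law Under a Norm Bound

Claude

*Autonomous unpublished manuscript*

*Abstract*—The sliding mode controller of Feng, Sha, Lu, and He is defined by the vector equation $\hat u+S\bar F|\hat u|=u_c$, where $S$ is a diagonal sign matrix and $\bar F$ is a nonnegative matrix. Their main theorem states that this equation has exactly one solution if $\|\bar F\|<1$ in some induced norm. This paper proves the theorem, for every induced norm, by a short count. The equation is placed in a family of $2^m$ equations, where $m$ is the number of inputs. Each has at most one solution, and together they have as many solutions as $2^m$ nonsingular linear systems, so each has exactly one. No convex cones, fixed-point theorem, or approximating sequence of solutions are needed. The existence of such a norm is also shown to be necessary for solvability with all $S$ and $u_c$, which recovers the known criterion $\|\bar F\|_2<1$ for symmetric $\bar F$.

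## I. Introduction

Sliding mode control (SMC) steers a system by driving a vector of sliding variables to zero. When the matrix through which the input acts is uncertain, a larger input creates a larger disturbance, and the control may have to be defined implicitly. Feng et al. [1] proposed such a law for affine systems. Their main result [1, Theorem 2] guarantees that it is well defined under a norm bound on the uncertainty. Its proof uses three lemmas to show that $2^m$ convex cones tile $\mathbb R^m$, and treats the interiors and boundaries of the cones separately.

The equation in [1] is an absolute value equation, and its solvability also follows from earlier work. Samelson et al. [2] characterized the tilings of space by cones of this kind. Rohn [3] and Neumaier [4, Sec. 6.1] gave solvability criteria in interval analysis, and Mangasarian and Meyer [5] obtained a singular value condition through linear complementarity. Rohn et al. [6] showed that $z+H|z|=c$ is uniquely solvable when $|H|$ has spectral radius below one, which contains the theorem of [1]. Surveys are given in [7], [8]. The simplest earlier proof known to us is successive approximation with a componentwise contraction estimate; see [6] and [9, Sec. 13.1]. It uses the estimate once for uniqueness, and again to construct the solution as a limit.

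In this paper, the construction is removed: existence is deduced from uniqueness by counting. Apart from a three-line estimate, the proof needs only the fact that a square linear system with trivial kernel is solvable. It applies whenever the nonnegative bound $\bar F$ has some induced norm below one.

The ingredients have precedents. Stickney and Watson [10] encoded a nondegenerate P-matrix complementarity problem by the sign patterns of $2^m$ linear systems. Szabó and Welzl [11] showed that, in the resulting unique sink orientations, every sign pattern occurs exactly once; see also [12, Sec. 2]. This is the closest idea to ours. Counting over all sign changes is the device of Wendel [13]. The family of equations used below, and the fact that uniqueness for all right-hand sides implies existence, appear in [4, Sec. 6.1] and [7, Theorem 8]. What is offered here is the direct proof, which uses none of these results and has no degenerate case. We are not aware of an earlier appearance of it.

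Section II recalls the control law. Section III gives the theorems and the calculation of the control, Section IV gives two examples, and Section V concludes. The one lemma is proved in Appendix A.

*Notation.* Absolute values and inequalities are taken entrywise, and $\mathbf 1$ is the all-ones vector. The set of the $2^m$ diagonal $m\times m$ matrices with diagonal entries $\pm1$ is $\Sigma^m$. For $z\in\mathbb R^m$, the matrix $S(z)\in\Sigma^m$ has $i$-th diagonal entry $1$ if $z_i\ge0$ and $-1$ otherwise. Thus $|z|=S(z)z$ and $S(z)^2=I_m$. An induced norm is the operator norm of an arbitrary norm on $\mathbb R^m$.

## II. Prerequisite Knowledge

In the setting of [1], the sliding variables $s\in\mathbb R^m$ obey

$$\dot s=f_0+\Delta f+M(I_m+F)\hat u+\eta,\qquad \hat u=Qu, \tag{1}$$

where $u$ is the input and the coefficients may depend on the state and on time. The vector $f_0$ and the matrices $M$, $Q$ are known, while $\Delta f$, $\eta$, and $F$ are uncertain.

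**Assumption 1.** *The matrices $M$ and $Q$ are nonsingular.*

**Assumption 2.** *There are known nonnegative bounds $|\Delta f|\le\bar f$, $|\eta|\le\bar\eta$, and $|F|\le\bar F$.*

Fix $\rho>0$ and put

$$v=M^Ts,\qquad u_c=-M^{-1}\big(f_0+S(s)(\bar f+\bar\eta)+\rho s\big). \tag{2}$$

The control is defined by

$$\hat u+S(v)\bar F|\hat u|=u_c. \tag{3}$$

In [1], $v$ is printed as $Ms$. The transpose is needed in Theorem 1. It has no effect on Theorems 2 and 3, where $S(v)$ and $u_c$ are arbitrary.

## III. The Counting Proof

### A. Basic theories

The theorems are numbered as in [1]. The first is the Lyapunov calculation of that paper. It explains the form of (3) and is not used afterwards.

**Theorem 1.** *Under Assumptions 1 and 2, every absolutely continuous trajectory that satisfies (1)–(3) almost everywhere obeys $\|s(t)\|_2\le e^{-\rho t}\|s(0)\|_2$.*

**Proof.** Let $V=s^Ts/2$. Substituting $M\hat u=Mu_c-MS(v)\bar F|\hat u|$ in (1) gives

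$$\dot V=-\rho s^Ts+\big[s^T(\Delta f+\eta)-|s|^T(\bar f+\bar\eta)\big]+\big[v^TF\hat u-|v|^T\bar F|\hat u|\big].$$

Both brackets are nonpositive by Assumption 2. Hence $\dot V\le-2\rho V$, and the bound follows. □

We turn to the solvability of (3). The norm condition enters only through the following lemma.

**Lemma 1.** *Let $|H|\le\bar F$, where $\|\bar F\|<1$ in some induced norm. If $z+Hy=0$ and $|y|\le|z|$, then $z=0$.*

**Proof.** See Appendix A.

**Theorem 2.** *Let $\bar F\ge0$ satisfy $\|\bar F\|<1$ in some induced norm. Then (3) has exactly one solution for every $S(v)\in\Sigma^m$ and $u_c\in\mathbb R^m$.*

**Proof.** Put $H=S(v)\bar F$, so that $|H|=\bar F$. For each $L\in\Sigma^m$, consider the equations

$$(A_L):\quad z+HL|z|=u_c,\qquad\qquad (B_L):\quad z+HLz=u_c .$$

Equation (3) is $(A_{I_m})$.

**Proof of uniqueness.** If $z$ and $w$ solve $(A_L)$, then $(z-w)+Hy=0$ with $y=L(|z|-|w|)$. Since $|y|\le|z-w|$, Lemma 1 gives $z=w$.

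**Proof of existence.** By Lemma 1 with $y=Lz$, the matrix $I_m+HL$ has trivial kernel. So each linear system $(B_L)$ has exactly one solution.

Since $|z|=S(z)z$, a vector $z$ solves $(A_L)$ if and only if it solves $(B_{LS(z)})$. For fixed $z$, the map $L\mapsto LS(z)$ permutes $\Sigma^m$. Hence every $z$ solves as many of the equations $(A_L)$ as of the equations $(B_L)$, and therefore

$$\sum_{L\in\Sigma^m}\#\{z: z\text{ solves }(A_L)\}=\sum_{L\in\Sigma^m}\#\{z: z\text{ solves }(B_L)\}=2^m. \tag{4}$$

The sum on the left has $2^m$ terms, each at most $1$. So every term equals $1$, including the one with $L=I_m$. □

The next theorem contains [1, Theorem 3], which is its symmetric case.

**Theorem 3.** *Let $\bar F\ge0$. Equation (3) has exactly one solution for every $S(v)\in\Sigma^m$ and $u_c\in\mathbb R^m$ if and only if $\|\bar F\|<1$ in some induced norm. If $\bar F$ is symmetric, this is equivalent to $\|\bar F\|_2<1$.*

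**Proof.** Sufficiency is Theorem 2. For necessity, let $w$ solve (3) with $S(v)=-I_m$ and $u_c=\mathbf 1$. Then $w=\mathbf 1+\bar F|w|\ge\mathbf 1$, so $\bar Fw=w-\mathbf 1$. Use the standard weighted norm $\|z\|_w=\max_i|z_i|/w_i$. From $|\bar Fz|\le\|z\|_w\,\bar Fw$ we get

$$\|\bar F\|_w\le\max_i\,(1-1/w_i)<1 .$$

If $\bar F$ is symmetric, then $\|\bar F\|_2=|\lambda|$ for an eigenvalue $\lambda$ with a real eigenvector. Evaluating on that eigenvector shows that every induced norm of $\bar F$ is at least $\|\bar F\|_2$. □

**Remark 1.** The proof by successive approximation needs the same uniqueness argument as ours. For existence, it then forms the sequence $z_{k+1}=u_c-H|z_k|$, bounds its increments by $\bar F^k|z_1-z_0|$, sums a matrix series, appeals to completeness, and passes to the limit in the equation. Quoting Banach's theorem packages these steps, but a general induced norm must first be replaced by a suitable one (Section IV-B). The count (4) replaces all of this. Both proofs are short, and the saving is in what has to be known and checked. The iteration does give a convergence rate, which the count does not.

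**Remark 2.** The proof of Theorem 2 uses nothing about $H$ except the conclusion of Lemma 1. It therefore covers every $H$ with $|H|\le\bar F$. This includes the smoothed law of [1], in which $S(v)$ is replaced by a diagonal matrix with entries in $[-1,1]$. For an arbitrary square matrix $H$, that conclusion is known to be equivalent to unique solvability of $z+H|z|=c$ for all $c$ [7, Sec. 3]. The same count thus proves the existence and uniqueness direction of this general criterion, where no contraction is assumed.

### B. Calculation of the control law

Under Assumption 1 and the hypothesis of Theorem 2, the linear systems in the proof also yield the control. This is the enumeration of [1], with the sign test applied to the candidate control itself.

Step 1: Form $v$ and $u_c$ from (2), and set $H=S(v)\bar F$.

Step 2: Take an untried $L\in\Sigma^m$ and compute $z_L=(I_m+HL)^{-1}u_c$.

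Step 3: If $S(z_L)=L$, output $u=Q^{-1}z_L$. Otherwise repeat Step 2.

In exact arithmetic, exactly one $L$ passes the test, even if $\hat u$ has zero entries. Indeed, if $L$ passes, then $z_L$ solves (3), so $z_L=\hat u$ and $L=S(\hat u)$. Conversely, $\hat u$ solves $(B_{S(\hat u)})$, so $S(\hat u)$ passes.

## IV. Examples

### A. A solution on a cone boundary

Let

$$\bar F=\begin{bmatrix}0&2\\ 1/4&0\end{bmatrix},\qquad S(v)=I_2,\qquad u_c=\begin{bmatrix}2\\-1\end{bmatrix}.$$

With weights $w=(3,1)$ we have $\|\bar F\|_w=3/4$. The table lists the solution $z_L$ of each $(B_L)$ and the index $LS(z_L)$ of the corresponding nonlinear equation.

| $L$ | $z_L$ | $LS(z_L)$ |
|---|---|---|
| $(+,+)$ | $(8,\,-3)$ | $(+,-)$ |
| $(-,+)$ | $(8/3,\,-1/3)$ | $(-,-)$ |
| $(+,-)$ | $(0,\,-1)$ | $(+,+)$ |
| $(-,-)$ | $(0,\,-1)$ | $(-,+)$ |

Every sign pattern occurs once in the last column, and the third row gives $\hat u=(0,-1)$. Two cones of [1] meet at $u_c$. The count needs no adjustment, because the repeated vector is counted twice on each side of (4).

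### B. A norm that is sensitive to signs

Let $\bar F=I_2/2$, $S(v)=\mathrm{diag}\{1,-1\}$, and $\|z\|=\max\{|z_1+z_2|,\,3|z_1-z_2|\}$. Then $\|\bar F\|=1/2$. For $z=(1,1)$, however, $\|z\|=2$ and $\|Hz\|=3$.

So $z\mapsto u_c-H|z|$ is not a contraction in the given norm. The identity $\|S(v)\bar F\|=\|\bar F\|$, used in the proof in [1], also fails. Lemma 1 still applies, since it takes norms only after all signs have been removed.

## V. Conclusion

The control equation of [1] has exactly one solution whenever its nonnegative bound $\bar F$ has an induced norm below one, and such a norm is necessary for solvability with all data. Uniqueness follows from one componentwise estimate. Existence follows from uniqueness by comparing $2^m$ sign-changed equations with $2^m$ linear systems, and the same comparison justifies computing the control by enumeration.

## Appendix A

**Proof of Lemma 1.** We have $|z|=|Hy|\le\bar F|z|$. Multiplication by $\bar F\ge0$ preserves inequalities, so $0\le|z|\le\bar F^k|z|$ for every $k\ge1$. Since $\|\bar F^k\|\le\|\bar F\|^k\to0$, the right side tends to zero in norm, hence entrywise. Thus $z=0$. □

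## References

[1] Z.-R. Feng, R.-Z. Sha, N. Lu, and C.-L. He, "A novel sliding mode control for a class of affine dynamic systems," arXiv:1808.04627, 2018.

[2] H. Samelson, R. M. Thrall, and O. Wesler, "A partition theorem for Euclidean $n$-space," *Proc. Amer. Math. Soc.*, vol. 9, pp. 805–807, 1958.

[3] J. Rohn, "Systems of linear interval equations," *Linear Algebra Appl.*, vol. 126, pp. 39–78, 1989.

[4] A. Neumaier, *Interval Methods for Systems of Equations*. Cambridge Univ. Press, 1990.

[5] O. L. Mangasarian and R. R. Meyer, "Absolute value equations," *Linear Algebra Appl.*, vol. 419, pp. 359–367, 2006.

[6] J. Rohn, V. Hooshyarbakhsh, and R. Farhadsefat, "An iterative method for solving absolute value equations and sufficient conditions for unique solvability," *Optim. Lett.*, vol. 8, pp. 35–44, 2014.

[7] S. Kumar, Deepmala, M. Hladík, and H. Moosaei, "Characterization of unique solvability of absolute value equations: An overview, extensions, and future directions," arXiv:2305.18556, 2023.

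[8] M. Hladík, H. Moosaei, F. Hashemi, S. Ketabchi, and P. M. Pardalos, "An overview of absolute value equations: From theory to solution methods and challenges," arXiv:2404.06319, 2024.

[9] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, 1970.

[10] A. Stickney and L. Watson, "Digraph models of Bard-type algorithms for the linear complementarity problem," *Math. Oper. Res.*, vol. 3, pp. 322–333, 1978.

[11] T. Szabó and E. Welzl, "Unique sink orientations of cubes," in *Proc. 42nd IEEE Symp. Foundations of Computer Science*, 2001, pp. 547–555.

[12] J. Foniok, K. Fukuda, B. Gärtner, and H.-J. Lüthi, "Pivoting in linear complementarity: Two polynomial-time cases," arXiv:0807.1249, 2008.

[13] J. G. Wendel, "A problem in geometric probability," *Math. Scand.*, vol. 11, pp. 109–111, 1962.
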